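\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\im}{\mathrm i}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ph}{ph}

\title{A Short Proof of Convergence for Convolutional Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

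\begin{abstract}
We consider the recovery of a signal $x\in\C^n$ from the moduli of its cyclic convolution with a complex Gaussian kernel of length $m$. Qu, Zhang, Eldar and Wright proved that a weighted gradient method, started from a spectral estimate, converges linearly to $x$ up to a global phase. Their analysis uses decoupling, suprema of chaos processes and the restricted isometry property of circulant matrices. We give a short proof that uses none of these. It needs only the matrix Bernstein inequality, applied to independent blocks of rows, and Gaussian concentration, applied to finitely many test vectors. The conclusion is also stronger: $m\ge Cn\log^4n$ observations suffice for each fixed signal, whatever its spectrum.
\end{abstract}

\section{Introduction}

In \emph{convolutional phase retrieval}, a kernel $a\in\C^m$ is known, a signal $x\in\C^n$ with $n\le m$ is unknown, and one observes
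\begin{equation}\label{eq:model}
 y=|a\circledast x|=|Ax|,\qquad A_{kj}=a_{k-j}\quad(k\in\Z_m,\ 0\le j<n).
\end{equation}
The modulus is taken entrywise. Throughout, the entries of $a$ are independent standard complex Gaussians, and $x$ does not depend on $a$. The model describes a receiver that records only the amplitude of a filtered signal. It is cheap to compute with, since $A$ can be applied by the fast Fourier transform. It is harder to analyze than the i.i.d.\ model, since the $mn$ entries of $A$ are copies of only $m$ random variables.

Qu, Zhang, Eldar and Wright \cite{QZEW} proved that spectral initialization followed by gradient descent recovers a unit vector $x$ once
\begin{equation}\label{eq:old}
 m\ge Cn\log^{31}n\qquad\text{and}\qquad m\ge C\|C_x\|^2\max\{\log^{17}n,\ n\log^4n\}.
\end{equation}
Here $C_x$ is the circulant matrix generated by $x$, and $\|C_x\|^2$ can be anywhere between $1$ and $n$. The purpose of this paper is to prove their theorem simply. For the same algorithm with the same parameters, the argument gives the following.

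\begin{framed}
\centering
For each fixed signal, $m\ge Cn\log^4n$ observations suffice, with high probability, for the spectral estimate to land in a region where every gradient step shrinks the error by a factor $3/4$.
\end{framed}

The proof rests on two observations. First, rows of $A$ at cyclic distance at least $n$ are independent. The matrices in the analysis are therefore sums of about $m/n$ blocks, and alternate blocks are independent. Second, to show that small sets of rows of $A$ carry little energy, it is enough to test $A$ on signed sums of Fourier vectors, and for these a union bound works.

\subsection{Comparison with literature}

\paragraph{Earlier work on phase retrieval.}
Spectral initialization was analyzed for i.i.d.\ Gaussian measurements by Netrapalli, Jain and Sanghavi \cite{NJS} and by Cand\`es, Li and Soltanolkotabi \cite{CLS}. Gradient methods for the amplitude loss were studied in \cite{ZL,WGE}. Our deterministic argument linearizes the phase and treats a small set of exceptional rows separately. This scheme comes from Waldspurger \cite{Wal}, and it is also the starting point of \cite{QZEW}.

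\paragraph{Structured measurements.}
The only earlier proof of the theorem that we know is the one in \cite{QZEW}. It handles the dependence between rows by Gaussian decoupling and by the chaos bounds of Krahmer, Mendelson and Rauhut \cite{KMR}. Decoupling replaces the phase function by a smoothed version, and the resulting error has to be estimated numerically. Our argument has no such step.

The closest later work concerns coded diffraction patterns. Cai, Jin, Wu and Xia \cite[Proposition 5]{CJWX} and Huang and Wang \cite[Lemma 7.2]{HW} prove uniform bounds on small sets of rows in that model. Huang and Wang use their bound to control the rows where the current error exceeds a fixed threshold, as we do. Both papers derive the bound from \cite{KMR}, as does \cite{QZEW} for convolutions. We prove the version we need directly (Lemma \ref{lem:rows}).

\paragraph{Origins of the techniques.}
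Splitting a finitely dependent sum into independent subsums is classical \cite{Hoe}, and groups of independent rows were used for Toeplitz sensing matrices in \cite{BHRWN}. Truncation followed by matrix Bernstein over independent masks appears in the work of Gross, Krahmer and Kueng \cite{GKK}; our blocks play the role of their masks. Reducing a norm estimate to flat vectors at a logarithmic cost is also a known device; see for instance \cite{BDFKK}. Our contribution is to show that these elementary devices suffice for the convolutional problem.

\subsection{Notation and organization}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the entrywise product, and $v_S$ for the restriction of $v$ to an index set $S$. Scalar functions act on vectors entrywise. We put $\ph(t)=t/|t|$ for $t\ne0$ and $\ph(0)=1$. The letters $C,c$ denote positive numerical constants that may change from line to line. We assume $m\ge n\ge2$.

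For a vector $w$, padded with zeros to length $m$, let $C_w$ be the $m\times m$ circulant matrix with first column $w$. The discrete Fourier transform diagonalizes it, so
\begin{equation}\label{eq:circ}
 \|C_w\|=\max_{\theta\in\{0,\frac1m,\dots,\frac{m-1}m\}}\Big|\sum_t w_te^{-2\pi\im\theta t}\Big|.
\end{equation}
For $w\in\C^n$ we have $Aw=C_wa$. The symbol $\xi$ denotes a $\CN(0,1)$ variable, so that $|\xi|^2$ is exponential with mean one. Each row of $A$ has law $\CN(0,I)$. Hence, for a fixed unit vector $w$, every entry of $Aw$ and of $\ol Aw$ is distributed as $\xi$.

Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:main} states the result and outlines the argument, and Section \ref{sec:disc} discusses its scope. The proofs are in Section \ref{sec:proofs}. Appendix \ref{app} contains a scalar estimate and the two concentration inequalities that we quote.

\section{The Gradient Method}\label{sec:alg}

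The algorithm is that of \cite{QZEW}, and we keep their normalization $\|x\|=1$. (For a signal of another norm, this amounts to evaluating the weights below at $y/\|x\|$.)

\subsection{The objective and the update}

The objective is the weighted amplitude loss $\frac1{2m}\sum_kb_k\big(y_k-|(Az)_k|\big)^2$, with
\[
 b=\zeta(y),\qquad \zeta(t)=1-e^{-|t|^2/(2\sigma^2)},\qquad \sigma^2=0.51.
\]
One generalized gradient step, with stepsize $\tau=2.02$, maps $z$ to
\begin{equation}\label{eq:step}
 z^+=z-\frac\tau m A^*\Big[b\odot\big(Az-y\odot\ph(Az)\big)\Big].
\end{equation}
The iterates are $z^{(r+1)}=(z^{(r)})^+$.

\subsection{The spectral starting point}

Let $\tilde z$ be a unit leading eigenvector of $Y=\frac1mA^*\diag(y^2)A$. The starting point is
\begin{equation}\label{eq:init}
 z^{(0)}=\lambda\tilde z,\qquad \lambda=\|y\|/\sqrt m .
\end{equation}

\section{Main Result and Outline of the Argument}\label{sec:main}

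Errors are measured by the Euclidean distance to the solution set $\X=\{e^{\im\theta}x:\theta\in\mathbb R\}$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There are numerical constants $C_0,C_1,c_0>0$ with the following property. Fix a unit vector $x\in\C^n$ and let $m\ge C_0n\log^4n$. Then, with probability at least $1-m^{-2}$, all of the following hold:
\begin{enumerate}
\item[(i)] $\dist(z^{(0)},\X)\le C_1\sqrt{n/m}\,\log m$;
\item[(ii)] $\dist(z^+,\X)\le\frac34\dist(z,\X)$ for every $z\in\C^n$ with $\dist(z,\X)\le c_0/\log n$;
\item[(iii)] $\dist(z^{(r)},\X)\le(\frac34)^r\dist(z^{(0)},\X)$ for every $r\ge1$.
\end{enumerate}
\end{theorem}

This contains the main theorem of Qu, Zhang, Eldar and Wright.

\begin{corollary}[{\cite[Theorem 3.1]{QZEW}}]\label{cor}
For every $c>0$ there is $C>0$ such that the following holds for each unit vector $x$. Under the first condition in \eqref{eq:old}, $\dist(z^{(0)},\X)\le c\log^{-6}n$ with probability at least $1-m^{-2}$. Under the second, with probability at least $1-m^{-2}$,
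\[
 \dist(z^{(r)},\X)\le(1-\varrho)^r\dist(z^{(0)},\X)\quad\text{for all }r\ge1,\qquad\varrho=\tfrac14.
\]
\end{corollary}

\paragraph{Remark.}
The sample size in Theorem \ref{thm:main} does not involve $\|C_x\|$. For $x=n^{-1/2}(1,\dots,1)$, the requirement drops from order $n^2\log^4n$ to order $n\log^4n$. The radius of contraction grows from order $\log^{-6}n$ in \cite{QZEW} to order $1/\log n$.

\subsection{Outline of the argument}

\paragraph{Linearization.}
After aligning phases, write $z=x+h$. The error after one step is a real-linear function of $h$ plus a remainder. The mean of the linear part has norm $51/101$ on the relevant subspace. The remainder is controlled by the vector $\min\{|Ah|,|Ah|^2\}$. It remains to show that the linear part is close to its mean and that this vector is small.

\paragraph{Independent blocks.}
The linear part and the matrix $Y$ are built from matrices of the form $A^*\diag(\varphi(Ax))A$ and $A^*\diag(\varphi(Ax))\ol A$. The weight attached to a row depends on that row alone, so cutting $A$ into blocks of about $n$ rows gives two sums of independent matrices. No smoothness of $\varphi$ is needed, and $\|C_x\|$ never enters.

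\paragraph{Flat test vectors.}
The remainder is negligible on rows where $|Ah|$ is small. The other rows are few, but they depend on $h$, so we need a bound for all small sets of rows at once. There are at most $(2n)^d$ normalized signed sums $w$ of $d$ Fourier vectors. For each of them, $Aw$ is a Lipschitz function of $a$ with constant of order $\sqrt{n/d}\,\log n$. The gain in concentration as $d$ grows pays for the number of vectors.

\section{Discussion}\label{sec:disc}

\paragraph{Sample size.}
The authors of \cite{QZEW} expected that order $n\log^6n$ observations should suffice, and Theorem \ref{thm:main} confirms this. Their experiments show that signals with a concentrated spectrum need more observations. By the theorem, this effect is at most polylogarithmic. We do not claim that the exponent $4$ is optimal, and our guarantee, like theirs, is for one fixed signal at a time.

\paragraph{The weights.}
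In \cite{QZEW} the weights make the decoupling error small. Here they only shorten the estimate of the remainder. The remark at the end of Section \ref{sec:pfmain} shows that the theorem also holds with unit weights and $\tau=1$.

\section{Proofs}\label{sec:proofs}

We first replace $\log n$ by $\log m$ in the hypotheses. Given $p\ge1$ and $K>0$, if $C$ is large enough then
\begin{equation}\label{eq:logs}
 m\ge Cn\log^pn\quad\Longrightarrow\quad m\ge Kn\log^pm.
\end{equation}
Indeed, if $m\le n^2$ then $\log m\le2\log n$. If $m>n^2$ then $m/n>\sqrt m\ge K\log^pm$, because a large $C$ forces $m$ to be large. We may therefore assume from now on that
\begin{equation}\label{eq:standing}
 m\ge Kn\log^4m
\end{equation}
for a sufficiently large numerical constant $K$. The constants $C_2$ and $c_1$ below do not depend on $K$. Put $u=Ax$, $s=\ph(u)$ and $P=I-xx^*$.

All the probabilistic work is in two lemmas, proved in Sections \ref{sec:gram} and \ref{sec:rows}.

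\begin{lemma}[Weighted Gram matrices]\label{lem:gram}
Let $\varphi:\C\to\C$ be measurable with $|\varphi(t)|\le1+|t|^2$. Let $B$ be $A$ or $\ol A$, and put $G=\frac1mA^*\diag(\varphi(u))B$. With probability at least $1-m^{-3}$,
\[
 \|G-\E G\|\le\delta:=C_2\sqrt{n/m}\,\log m.
\]
\end{lemma}

\begin{lemma}[Small sets of rows]\label{lem:rows}
With probability at least $1-m^{-3}$,
\[
 \|(Aw)_S\|\le\tfrac1{100}\sqrt m\,\|w\|\qquad\text{for all }w\in\C^n\text{ and all }S\subset\Z_m\text{ with }|S|\le c_1m/\log^2n.
\]
\end{lemma}

The means in Lemma \ref{lem:gram} involve one row at a time. If $g^*$ is the $k$th row of $A$, then $g=\ol{u_k}\,x+Pg$. The vector $Pg$ is centered and independent of $u_k$, with $\E(Pg)(Pg)^*=P$ and $\E(Pg)(Pg)^\top=0$. Since $G$ is an average of terms $\varphi(u_k)gg^*$ or $\varphi(u_k)gg^\top$,
\begin{equation}\label{eq:mean}
 \E G=\begin{cases}\E[\varphi(\xi)]\,P+\E[\varphi(\xi)|\xi|^2]\,xx^*&\text{if }B=A,\\[2pt]
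 \E[\varphi(\xi)\ol\xi^{\,2}]\,xx^\top&\text{if }B=\ol A.\end{cases}
\end{equation}
Let $\kappa=51/101$, so that $\tau(1-\kappa)=1$. As $|\xi|^2$ is exponential, $\E\zeta(\xi)=1-\kappa$ and $\E[\zeta(\xi)|\xi|^2]=1-\kappa^2$. We use the following four matrices:
\begin{align*}
 G_0&=\tfrac1mA^*A,&\E G_0&=I,\\
 Y&=\tfrac1mA^*\diag(|u|^2)A,&\E Y&=I+xx^*,\\
 G_1&=\tfrac1mA^*\diag(b)A,&\tau\,\E G_1&=P+(1+\kappa)xx^*,\\
 G_2&=\tfrac1mA^*\diag(b\odot s^2)\ol A,&\tau\,\E G_2&=(1+\kappa)xx^\top.
\end{align*}
Let $\mathcal E$ be the event that each of them is within $\delta$ of its mean and that the conclusion of Lemma \ref{lem:rows} holds. Then $\Prob(\mathcal E)\ge1-5m^{-3}\ge1-m^{-2}$. Set $c_0=\sqrt{c_1/2}\,/100$. By \eqref{eq:standing} we have $\delta\le C_2/(\sqrt K\log m)$, so for large $K$
\begin{equation}\label{eq:delta}
 \delta\le\min\Big\{\frac1{100},\ \frac{c_0}{3\log n}\Big\}.
\end{equation}
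The next two subsections are deterministic.

\subsection{Spectral initialization}

\begin{proposition}\label{prop:init}
On $\mathcal E$, $\dist(z^{(0)},\X)\le3\delta$.
\end{proposition}

\begin{proof}
The top eigenvalue $\mu$ of $Y$ satisfies $\mu\ge x^*Yx\ge2-\delta$. Since $(\mu-1)P\tilde z=P(Y-\E Y)\tilde z$, we get $\|P\tilde z\|\le\delta/(1-\delta)$. Therefore
\[
 \dist^2(\tilde z,\X)=2-2|x^*\tilde z|\le2-2|x^*\tilde z|^2=2\|P\tilde z\|^2\le4\delta^2 .
\]
Finally, $\|z^{(0)}-\tilde z\|=|\lambda-1|\le|\lambda^2-1|=|x^*(G_0-I)x|\le\delta$.
\end{proof}

\subsection{Proof of the main result}\label{sec:pfmain}

\begin{proposition}[Contraction]\label{prop:contract}
On $\mathcal E$, every $z$ with $\dist(z,\X)\le c_0/\log n$ satisfies $\dist(z^+,\X)\le\frac34\dist(z,\X)$.
\end{proposition}

\begin{proof}
Choose $\theta$ with $e^{-\im\theta}x^*z\ge0$ and put $h=e^{-\im\theta}z-x$. Then $\|h\|=\dist(z,\X)$, and $x^*h$ is real. Let $v=Ah$ and $p=e^{-\im\theta}\ph(Az)$, so that $u+v=|u+v|\odot p$. Define the remainder $\omega\in\C^m$ by
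\[
 u+v-|u|\odot p=\tfrac12\big(v+s^2\odot\ol v\big)+\omega .
\]
Substituting this in \eqref{eq:step} gives
\begin{equation}\label{eq:split}
 e^{-\im\theta}z^+-x=\Big[h-\frac\tau2\big(G_1h+G_2\ol h\big)\Big]-\frac\tau mA^*(b\odot\omega).
\end{equation}

\emph{The linear part.} Because $x^*h$ is real, $x^\top\ol h=x^*h$, and so
\[
 h-\frac\tau2\big((\E G_1)h+(\E G_2)\ol h\big)=\frac12Ph-\kappa\,xx^*h .
\]
The two terms on the right are orthogonal and $\kappa>1/2$. Hence the bracket in \eqref{eq:split} has norm at most $(\kappa+\tau\delta)\|h\|\le0.53\|h\|$.

\emph{The remainder.} We have $b_k\le\min\{1,|u_k|^2\}\le\min\{1,|u_k|\}$. Lemma \ref{lem:scalar} therefore gives
\[
 b_k|\omega_k|\le3\min\{|v_k|,|v_k|^2\};
\]
if $u_k=0$, this holds because $b_k=0$. Let $S=\{k:|v_k|>1/100\}$. Since $\|A\|^2=m\|G_0\|\le2m$,
\[
 |S|\le10^4\|v\|^2\le2\cdot10^4\,m\|h\|^2\le c_1m/\log^2n .
\]
We use the bound $3|v_k|^2$ off $S$, and the bound $3|v_k|$ together with Lemma \ref{lem:rows} on $S$:
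\[
 \|b\odot\omega\|\le3\Big(\frac{\|v\|}{100}+\|v_S\|\Big)\le\frac{3(\sqrt2+1)}{100}\sqrt m\,\|h\| .
\]
The last term of \eqref{eq:split} thus has norm at most $0.03\,\tau(2+\sqrt2)\|h\|\le0.21\|h\|$. Adding the two estimates gives $\dist(z^+,\X)\le0.74\|h\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on $\mathcal E$. Parts (i) and (ii) are Propositions \ref{prop:init} and \ref{prop:contract}. By \eqref{eq:delta}, $\dist(z^{(0)},\X)\le c_0/\log n$. Part (iii) now follows from (ii) by induction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\|C_x\|\ge\|x\|=1$ and $\log n\ge\log2$, either condition in \eqref{eq:old} implies $m\ge C_0n\log^4n$ when $C$ is large. The second claim is then part (iii). By \eqref{eq:logs}, the first condition also gives $m\ge(C_1/c)^2\,n\log^{14}m$ when $C$ is large. The bound in part (i) is then at most $c\log^{-6}m\le c\log^{-6}n$.
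\end{proof}

\paragraph{Remark (unit weights).}
The following changes, which are not needed above, prove the theorem for $b=(1,\dots,1)$ and $\tau=1$. Put $\epsilon=1/100$, divide $c_0$ by $100$, and enlarge $K$ so that \eqref{eq:delta} still holds and $\delta\le\epsilon^2$. Now $G_1=G_0$ and $\E G_2=xx^\top$, so the bracket in \eqref{eq:split} has norm at most $(\frac12+\delta)\|h\|$. Let $S_0=\{k:|u_k|\le\epsilon\}$ and $S=\{k:|v_k|>\epsilon^2\}$. Include in $\mathcal E$ the conclusion of Lemma \ref{lem:gram} for $B=A$ and $\varphi(t)=\mathbf 1_{\{|t|\le\epsilon\}}$. By \eqref{eq:mean}, it gives $\|v_{S_0}\|^2\le(\epsilon^2+\delta)m\|h\|^2$. As before, $\|v_S\|\le\epsilon\sqrt m\|h\|$. Almost surely no $u_k$ vanishes, so Lemma \ref{lem:scalar} gives $|\omega_k|\le3|v_k|$ for all $k$, and $|\omega_k|\le3\epsilon|v_k|$ off $S_0\cup S$. Hence $\|\omega\|\le3\epsilon(2\sqrt2+1)\sqrt m\|h\|$, and the last term of \eqref{eq:split} has norm at most $0.17\|h\|$.

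\subsection{Proof of Lemma \ref{lem:gram}}\label{sec:gram}

\paragraph{Blocks.}
Let $L=2\lfloor m/(2n)\rfloor$, so that $n\le m/L\le2n$. Cut the cycle $\Z_m$ into consecutive arcs $I_l$, $l\in\Z_L$, each of length between $n$ and $2n$. Let $A_l$ and $B_l$ consist of the rows of $A$ and $B$ indexed by $I_l$, and put $D_l=\diag(\varphi(A_lx))$. Then
\[
 mG=\sum_lA_l^*D_lB_l .
\]
The matrices $A_l,B_l,D_l$ depend only on the entries of $a$ in $J_l=I_{l-1}\cup I_l$. Since $L$ is even, the sets $J_l$ with $l$ of a given parity are disjoint. Blocks of the same parity are therefore independent.

\paragraph{Truncation.}
The matrix $A_l$ is a submatrix of the circulant matrix generated by $a\odot\mathbf 1_{J_l}$. By \eqref{eq:circ}, its norm is at most the largest modulus of $m$ variables with law $\CN(0,|J_l|)$, and $|J_l|\le4n$. Put $T=6\log m$. By a union bound, the event
\[
 \mathcal F_l=\big\{\|A_l\|^2\le4nT,\ \ \|A_lx\|_\infty^2\le T\big\}
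\]
fails with probability at most $2me^{-T}=2m^{-5}$. Let $X_l=\mathbf 1_{\mathcal F_l}A_l^*D_lB_l$. This matrix still depends only on the entries of $a$ in $J_l$. Outside an event of probability $2m^{-4}$ we have $mG=\sum_lX_l$.

Truncation barely changes the mean. For unit vectors $w,w'$, H\"older's inequality and the finiteness of Gaussian moments give
\begin{equation}\label{eq:bias}
 \Big|w^*\Big(m\,\E G-\sum_l\E X_l\Big)w'\Big|
 \le\sum_l\sum_{k\in I_l}\E\Big[\mathbf 1_{\mathcal F_l^c}\big|\varphi(u_k)(Aw)_k(Bw')_k\big|\Big]\le Cm\cdot m^{-5/2}\le C.
\end{equation}

\paragraph{Bernstein's inequality.}
Since $\|B_l\|=\|A_l\|$, we have $\|X_l\|\le4nT(1+T)$ and
\[
 X_lX_l^*\preceq4nT\,A_l^*|D_l|^2A_l,\qquad X_l^*X_l\preceq4nT\,B_l^*|D_l|^2B_l .
\]
For a unit vector $w$, the Cauchy--Schwarz inequality gives
\[
 \E\,w^*A_l^*|D_l|^2A_lw=\sum_{k\in I_l}\E\big[|\varphi(u_k)|^2|(Aw)_k|^2\big]\le C|I_l|,
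\]
and the same holds for $B_l$. Centering can only decrease these second moments in the semidefinite order. So Theorem \ref{thm:bern} applies to the matrices $X_l-\E X_l$ of either parity, with
\[
 R=Cn\log^2m,\qquad V=Cnm\log m .
\]
Take $t=C'\sqrt{nm}\log m$. By \eqref{eq:standing} we have $Rt\le C'V$, so the exponent in Theorem \ref{thm:bern} is at most $-5\log m$ when $C'$ is a large enough numerical constant. Each of the two centered sums thus has norm at most $t$, except with probability $2nm^{-5}\le m^{-4}$. Together with \eqref{eq:bias}, this gives $m\|G-\E G\|\le2t+C$ with probability at least $1-4m^{-4}\ge1-m^{-3}$. \qed

\subsection{Proof of Lemma \ref{lem:rows}}\label{sec:rows}

Put $\Lambda=3+\log n$, $\eta=1/(400\sqrt\Lambda)$ and $\rho=\eta^4/2$. As $\Lambda\le6\log n$, we have $\rho\ge c_1/\log^2n$ for a numerical constant $c_1>0$. Define a seminorm on $\C^m$ by
\[
 N(v)=\max_{|S|\le\rho m}\|v_S\| .
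\]
It suffices to show that $N(Aw)\le\frac1{100}\sqrt m\|w\|$ for all $w$. Let $f_j=n^{-1/2}(e^{2\pi\im jt/n})_{0\le t<n}$, for $0\le j<n$, be the orthonormal Fourier basis of $\C^n$. Our test vectors are the unit vectors in
\[
 \W_d=\Big\{d^{-1/2}\sum_{j\in\Omega}\pm f_j:\ |\Omega|=d\Big\},\qquad 1\le d\le n,
\]
with arbitrary signs. Note that $|\W_d|\le(2n)^d\le m^d$.

\paragraph{The test vectors suffice.}
Suppose first that $w$ has real coordinates in the basis $(f_j)$. Write $w=\sum_{i=1}^n\gamma_i\varepsilon_if_{j_i}$ with $\varepsilon_i=\pm1$ and $\gamma_1\ge\dots\ge\gamma_n\ge\gamma_{n+1}=0$. Then
\[
 w=\sum_{d=1}^n\sqrt d\,(\gamma_d-\gamma_{d+1})\,w^{(d)},\qquad w^{(d)}=d^{-1/2}\sum_{i\le d}\varepsilon_if_{j_i}\in\W_d .
\]
The coefficients are nonnegative. By summation by parts and Cauchy--Schwarz, their sum is
\[
 \sum_d\gamma_d\big(\sqrt d-\sqrt{d-1}\big)\le\sum_d\frac{\gamma_d}{\sqrt d}\le\sqrt\Lambda\,\|w\| .
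\]
For general $w$, we apply this to the real and imaginary parts of its coordinates and obtain
\begin{equation}\label{eq:reduce}
 N(Aw)\le2\sqrt\Lambda\,\|w\|\ \max_d\max_{w'\in\W_d}N(Aw').
\end{equation}

\paragraph{The test vectors have flat spectrum.}
Summing a geometric series gives $|\sum_{t<n}e^{2\pi\im\alpha t}|\le\min\{n,\,1/(2\dist(\alpha,\Z))\}$. Fix $\theta\in\mathbb R$. For each integer $q\ge0$, at most two of the points $j/n-\theta$, $0\le j<n$, have their distance to $\Z$ in $[q/n,(q+1)/n)$. This yields the usual estimate for the Dirichlet kernel,
\[
 \sum_{j<n}\Big|\sum_{t<n}e^{2\pi\im(j/n-\theta)t}\Big|\le2n+2\sum_{q=1}^n\frac n{2q}\le n\Lambda .
\]
By \eqref{eq:circ}, every $w\in\W_d$ therefore satisfies $\|C_w\|\le\Lambda\sqrt{n/d}$.

\paragraph{The union bound.}
Fix $w\in\W_d$. By Cauchy--Schwarz, $N(v)^4\le\rho m\sum_k|v_k|^4$. Since $\E|\xi|^4=2$, it follows that $\E N(Aw)\le(2\rho m^2)^{1/4}=\eta\sqrt m$. Since $N(v)\le\|v\|$, the map $a\mapsto N(Aw)=N(C_wa)$ is Lipschitz with constant $\Lambda\sqrt{n/d}$. Theorem \ref{thm:gauss} gives
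\[
 \Prob\big(N(Aw)>2\eta\sqrt m\big)\le\exp\Big(-\frac{\eta^2md}{\Lambda^2n}\Big)=\exp\Big(-\frac{md}{400^2\Lambda^3n}\Big)\le m^{-5d},
\]
where the last step uses \eqref{eq:standing} and $\Lambda\le6\log m$. Summing over all test vectors, the failure probability is at most $\sum_{d\ge1}m^{-4d}\le m^{-3}$. On the complementary event, \eqref{eq:reduce} gives
\[
 N(Aw)\le4\eta\sqrt{\Lambda m}\,\|w\|=\tfrac1{100}\sqrt m\,\|w\|\qquad\text{for every }w\in\C^n.
\]
This proves the lemma. \qed

\appendix
\section{Elementary Tools}\label{app}

The first lemma is a variant of the phase estimates in \cite{Wal,QZEW}.

\begin{lemma}\label{lem:scalar}
Let $u,v,p\in\C$ satisfy $u\ne0$, $|p|=1$ and $u+v=|u+v|p$, and put $s=u/|u|$. Then $\omega=u+v-|u|p-\frac12(v+s^2\ol v)$ satisfies
\[
 |\omega|\le3\min\big\{|v|,\ |v|^2/|u|\big\}.
\]
\end{lemma}

\begin{proof}
Replacing $(u,v,p)$ by $(1,v/u,p/s)$ divides $\omega$ by $u$, so we may assume $u=1$. Put $\Delta=|1+v|-1$. Then $|\Delta|\le|v|$ and $\omega=\Delta p-\operatorname{Re}v$, so $|\omega|\le2|v|$. Next, $p-1=v-\Delta p$ has modulus at most $2|v|$. Expanding $(1+\Delta)^2=|1+v|^2$ gives $2(\Delta-\operatorname{Re}v)=|v|^2-\Delta^2\in[0,|v|^2]$. Hence
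\[
 |\omega|\le|\Delta|\,|p-1|+|\Delta-\operatorname{Re}v|\le\tfrac52|v|^2 .\qedhere
\]
\end{proof}

\begin{theorem}[Matrix Bernstein inequality, {\cite[Theorem 1.6]{Tro}}]\label{thm:bern}
Let $Z_l$ be finitely many independent, centered, complex $n\times n$ random matrices with $\|Z_l\|\le R$ almost surely. Suppose that $\|\sum_l\E Z_lZ_l^*\|\le V$ and $\|\sum_l\E Z_l^*Z_l\|\le V$. Then for $t>0$,
\[
 \Prob\Big(\Big\|\sum_lZ_l\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).
\]
\end{theorem}

\begin{theorem}[Gaussian concentration, {\cite[Theorem 5.6]{BLM}}]\label{thm:gauss}
If $a\sim\CN(0,I_m)$ and $F:\C^m\to\mathbb R$ is $M$-Lipschitz, then for $t>0$,
\[
 \Prob\big(F(a)\ge\E F(a)+t\big)\le e^{-t^2/M^2}.
\]
\end{theorem}

This is the real inequality applied to the real and imaginary parts of $a$, which have variance $1/2$.

\end{document}
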